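\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{redrule}{Reduction rule}

\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CEPVSfull}{\textnormal{\textsc{Cluster Editing with Permissive Vertex Splitting}}}
\newcommand{\CEPVS}{\textnormal{\textsc{CEPVS}}}
\DeclareMathOperator{\opt}{opt}

\title{A $9/4$-Approximation and a Linear Kernel for\\ Cluster Editing with Permissive Vertex Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\CEPVSfull{} asks for an overlapping clustering of a complete signed graph with as few surplus memberships as possible. Bentert, Crane, Drange, Reidl, and Sullivan gave a $7$-approximation and a kernel with $O(k^3)$ vertices, and asked whether factor $4$ and a linear kernel are possible. We answer both questions. Our main result is a deterministic polynomial-time $9/4$-approximation; under the Unique Games Conjecture, no constant factor below $2$ is achievable. We also give a kernel with at most $7k$ vertices.
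\end{abstract}

\section{Introduction}

Many clustering tasks start from pairwise judgments: two objects are either similar, which we record by a blue edge, or dissimilar, which we record by a red edge. In \textsc{Cluster Editing}, every pair has been judged, and the goal is a partition that contradicts few judgments~\cite{BBC}. A partition is a poor model when some objects have several roles. Abu-Khzam et al.~\cite{AK} therefore allowed a vertex to be \emph{split} into copies that may join different clusters. Their problem, \textsc{Cluster Editing with Vertex Splitting}, has a kernel with $6k$ vertices, where $k$ is the number of operations. Firbas et al.~\cite{Firbas} studied the version without edge edits.

In these models, both copies of a vertex inherit all of its red edges. Bentert, Crane, Drange, Reidl, and Sullivan~\cite{BCDRS} introduced \emph{permissive} splitting, where an edge of either color has to survive at only one copy. With incomplete information, they proved the resulting problem \textsf{NP}-hard to approximate within $n^{1-\varepsilon}$. With complete information, the problem is called \CEPVSfull{} (\CEPVS). For it they proved \textsf{NP}-hardness and gave a $7$-approximation and a kernel with $O(k^3)$ vertices. They asked whether the factor can be lowered to $4$ or less, and whether $O(k)$ vertices suffice. To our knowledge, neither of their bounds has been improved since.

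We give a deterministic $9/4$-approximation (Theorem~\ref{thm:approx}) and a kernel with $7k$ vertices (Theorem~\ref{thm:kernel}). The hardness reduction of~\cite{BCDRS} shows that little room is left. Under standard assumptions, it excludes every constant factor below $2$ and every kernel with $O(k^{1-\varepsilon})$ vertices (Proposition~\ref{prop:lower}). We do not close the gap between $2$ and $9/4$.

The split vertices of a solution meet every induced blue path on three vertices. This relates \CEPVS{} to \textsc{Cluster Vertex Deletion}, which has a $2$-approximation due to Aprile et al.~\cite{ADFH}. Here, however, a vertex pays for every additional cluster it joins, and blue edges between split vertices must also be covered. Bentert et al.\ cover these edges by one common cluster, which we call the \emph{hub}. We keep this idea and add two new ones. First, we use a fractional solution to select mutually non-adjacent cliques, and we compensate for the discarded vertices by leaving the selected ones unsplit with increased probability. Second, a vertex that lies between two selected cliques may stay out of the hub. Its neighbors then have to join one of the two cliques, and valid inequalities guarantee that they can afford it.

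Several established techniques are used along the way. The algorithm follows the round-or-cut method of Carr et al.~\cite{CFLP}. The selection of cliques is a greedy counterpart of the sampling procedure of Kleinberg and Tardos~\cite{KT}, which is also used for the cluster LP of Cao et al.~\cite{Cao}. Rounding with a common threshold is modeled on the work of Chekuri and Ene on multiway partition~\cite{CE}. The kernel uses a crown argument~\cite{CFJ}.

\section{Preliminaries}

A \emph{correlation graph} $G=(V,B,R)$ is a complete graph on $n$ vertices whose edges are partitioned into blue edges $B$ and red edges $R$. Adjacency, neighbors, and cliques in $G$ always refer to blue edges. We write $N[v]$ for the closed neighborhood of $v$, and put $N[C]=\bigcup_{v\in C}N[v]$ and $N(C)=N[C]\setminus C$. A \emph{bad star} consists of a center and at least two pairwise non-adjacent neighbors of it, called leaves. For a vector $d$ and a set $S$ of its indices, $d(S)=\sum_{i\in S}d_i$. We write $t^+=\max\{t,0\}$.

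A \emph{permissive split} replaces a vertex $v$ by two copies, in such a way that each edge $uv$ reappears with the same color between $u$ and at least one copy. The other new edges may be colored freely. We study the following problem.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\CEPVSfull\\[3pt]
\textbf{Input:} A correlation graph $G$ and an integer $k\ge 0$.\\
\textbf{Problem:} Can at most $k$ permissive splits turn the blue graph into a disjoint union of cliques?}}
\end{center}

We work throughout with an equivalent formulation.

\begin{definition}[\cite{BCDRS}]
An \emph{overlapping clustering} of $G$ is a family $\F$ of subsets of $V$, called \emph{clusters}, with union $V$ such that each blue edge lies inside a cluster and, for each red edge $uv$, there are distinct clusters $X\ni u$ and $Y\ni v$. Its \emph{cost vector} $\gamma$ is given by $\gamma_v=|\{X\in\F : v\in X\}|-1$, and its \emph{cost} is $\gamma(V)$.
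\end{definition}

\begin{lemma}[{\cite[Lemma~1]{BCDRS}}]
The pair $(G,k)$ is a yes-instance of \CEPVS{} if and only if $G$ has an overlapping clustering of cost at most $k$.
\end{lemma}

The proof in~\cite{BCDRS} turns a clustering into a sequence of splits in polynomial time. Let $\opt(G)$ denote the minimum cost. The family consisting of $V$ and all singletons shows that $\opt(G)\le n$.

A vertex is \emph{unsplit} if it lies in exactly one cluster, and \emph{split} otherwise. The \emph{core} of a cluster is its set of unsplit vertices. A red edge violates the definition exactly if both of its ends lie in the same core. Hence a family with union $V$ is an overlapping clustering if and only if
\begin{center}
\emph{every blue edge lies inside a cluster and every core is a clique.}
\end{center}
In particular, a cluster with core $C$ contains $N[C]$.

We allow a set to occur several times in $\F$, each occurrence counting as a separate cluster. This is harmless: replace each surplus occurrence by the singletons of its elements, and then keep one occurrence of each singleton. The cost does not increase, and every new nonempty core is a single vertex. With this convention, deleting a vertex $u$ from all clusters shows that $\opt(G-u)\le\opt(G)$.

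\section{Complete Information}

We first record the lower bounds (Section~\ref{sec:lower}), then give the kernel (Section~\ref{sec:kernel}), and finally the approximation algorithm (Section~\ref{sec:approx}). The three parts are independent of each other. The algorithm needs the following inequalities, the first of which is a local form of~\cite[Lemma~2]{BCDRS}.

\begin{lemma}\label{lem:local}
Every cost vector $\gamma$ satisfies $\gamma(S)\ge t-1$ for each bad star $S$ with $t$ leaves, and $\gamma(S)\ge2$ for each set $S$ that induces a blue four-cycle.
\end{lemma}

\begin{proof}
Suppose that $r$ leaves of the star are unsplit. They lie in $r$ different clusters, all of which contain the center. Thus $\gamma(S)\ge(r-1)+(t-r)$. Any three vertices of an induced four-cycle form a bad star, so at least two vertices of the cycle are split.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

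The following bounds come from the reduction in~\cite[Proposition~1]{BCDRS}, with a padding that does not depend on $k$. We include them for comparison with our upper bounds.

\begin{proposition}\label{prop:lower}
Let $\varepsilon>0$. Assuming the Unique Games Conjecture, it is \textsf{NP}-hard to approximate \CEPVS{} within $2-\varepsilon$. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, \CEPVS{} has no kernel with $O(k^{1-\varepsilon})$ vertices.
\end{proposition}

\begin{proof}
Given a graph $H$ on $h$ vertices, add $h+1$ new vertices. Color the edges of $H$ red and all other pairs blue. A vertex cover $S$ of $H$ gives a clustering of cost $|S|$, consisting of the whole vertex set and the singletons of $S$. Conversely, in a clustering of cost at most $h$ some new vertex is unsplit. Its cluster contains every vertex, so the split vertices cover all red edges. Hence the optimum equals the vertex cover number of $H$.

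Under the respective assumptions, \textsc{Vertex Cover} is \textsf{NP}-hard to approximate within $2-\varepsilon$~\cite{KR} and cannot be compressed in polynomial time to $O(k^{2-\varepsilon})$ bits~\cite{DvM}. Both claims follow.
\end{proof}

A recent preprint~\cite{OAI} announces the factor-two hardness of \textsc{Vertex Cover} without the Unique Games Conjecture. The same reduction transfers that statement to \CEPVS.

\subsection{Linear Kernel}\label{sec:kernel}

Our kernel only deletes vertices, and it preserves the optimum exactly.

\begin{theorem}\label{thm:kernel}
\CEPVSfull{} has a kernel with at most $7k$ vertices.
\end{theorem}

A vertex outside a clique $I$ is \emph{mixed on $I$} if it has both a blue and a red edge to $I$.

\begin{lemma}\label{lem:delete}
Let $I$ be a clique and let $H$ be the set of vertices mixed on $I$. If $|I|>2|H|$ and $|I|>|N(I)|$, then a vertex $u\in I$ with $\opt(G-u)=\opt(G)$ can be found in polynomial time.
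\end{lemma}

\begin{proof}
Form a bipartite graph with sides $I$ and $H\times\{\text{blue},\text{red}\}$ by joining $w\in I$ to $(v,\chi)$ whenever $wv$ has color $\chi$. A maximum matching misses some $u\in I$. Let $I'\subseteq I$ consist of $u$ and all vertices of $I$ reachable from $u$ by alternating paths, and let $T$ be the neighborhood of $I'$ in the bipartite graph. As the matching is maximum, it matches all of $T$ into $I'\setminus\{u\}$.

Let $\F$ be an optimal clustering of $G-u$. We turn it into a clustering of $G$ of no larger cost.

Suppose first that all vertices of $I\setminus\{u\}$ are split. Remove them from all clusters and add the cluster $N[I]$. It covers all blue edges incident with $I$, its core is $I$, and no other core grows. The cost changes by at most $|N(I)|-(|I|-1)\le0$.

Otherwise, let $X$ be the cluster of an unsplit vertex $z\in I\setminus\{u\}$. Then $X\supseteq N[z]\setminus\{u\}$. Call $(v,\text{blue})\in T$ \emph{violated} if $v\notin X$, and call $(v,\text{red})\in T$ \emph{violated} if $v$ is in the core of $X$. The matching partner of a violated element is split. Indeed, an unsplit partner would be in the core of $X$, so its neighbors would be in $X$ and its non-neighbors would be outside the core.

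For each violated $(v,\text{blue})$ add $v$ to $X$, and for each violated $(v,\text{red})$ add the cluster $\{v\}$. Then add $u$ to $X$ and remove $I'$ from all other clusters. Each violated element costs one unit and its partner saves at least one, so the cost does not increase.

Every vertex of $N[I']$ belongs to $N[z]$ or is mixed on $I$, and in both cases it now lies in $X$. Thus all blue edges are covered. Only the core of $X$ can have grown, and only by vertices of $I'$. Suppose that a vertex $v$ of its old core has a red edge to $I'$. Since $v$ is adjacent to $z$, it is mixed on $I$. So $(v,\text{red})$ was violated and $v$ is now split. Hence the new core is a clique.
\end{proof}

To find such a clique, we compare neighborhoods with that of a fixed vertex $p$. Let $B_p$ be the bipartite graph whose left side is a copy of $N[p]$, whose right side is a copy of $V$, and in which a left vertex $u$ is joined to the vertices of the symmetric difference $N[u]\mathbin{\triangle}N[p]$. Let $\nu_p$ be the size of a maximum matching in $B_p$.

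\begin{lemma}\label{lem:find}
If $\nu_p<|N[p]|/2$, then a clique satisfying the hypotheses of Lemma~\ref{lem:delete} can be found in polynomial time.
\end{lemma}

\begin{proof}
For $A\subseteq N[p]$ let $\Gamma(A)=\bigcup_{u\in A}(N[u]\mathbin{\triangle}N[p])\subseteq V$. By the deficiency form of Hall's theorem, the maximum of $|A|-|\Gamma(A)|$ is $|N[p]|-\nu_p$, and a maximizer $A$ can be computed from a maximum matching. Put $I=A\setminus\Gamma(A)$, as one does for critical independent sets~\cite{Zhang}. Both copies of $p$ are isolated in $B_p$, so $p\in A$ and $p\in I$.

No $u\in I$ has a red edge to a vertex $v\in A$, since otherwise $u\in N[p]\setminus N[v]\subseteq\Gamma(A)$. Therefore $I$ is a clique and $\Gamma(I)\subseteq\Gamma(A)\setminus A$. With $h=|\Gamma(I)|$ we obtain
\[
|I|-h\ \ge\ |A|-|\Gamma(A)|\ >\ |N[p]|/2\ \ge\ |I|/2 .
\]
Thus $|I|>2h$. Since $p\in I$, every vertex mixed on $I$ is in $\Gamma(I)$. Finally, $N[I]\subseteq N[p]\cup\Gamma(I)$ gives $|N(I)|\le|N[p]|+h-|I|<|I|-h$.
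\end{proof}

\begin{redrule}\label{rule}
If $\nu_p<|N[p]|/2$ for some vertex $p$, delete the vertex provided by Lemmas~\ref{lem:find} and~\ref{lem:delete}.
\end{redrule}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Apply Reduction rule~\ref{rule} exhaustively. This takes polynomial time and preserves the optimum. Suppose that the reduced graph has a clustering with cost vector $\gamma$ and cost at most $k$.

Let $C$ be a nonempty core and $p\in C$. For $u\in C$ we have $N[u]\mathbin{\triangle}N[p]\subseteq N(C)$. So $N[p]\setminus C$ on the left and $N(C)$ on the right together cover all edges of $B_p$, and
\[
|N[p]|/2\le\nu_p\le|N[p]|-|C|+|N(C)|.
\]
Together with $|N[p]|\le|C|+|N(C)|$, this gives $|C|\le3|N(C)|$.

The set $N(C)$ consists of split vertices of the cluster with core $C$. Summing over all cores, $\sum_C|N(C)|\le\sum_{v\text{ split}}(\gamma_v+1)\le2k$. Hence there are at most $6k$ unsplit vertices and at most $k$ split vertices. If more than $7k$ vertices remain, the answer is therefore no. Otherwise we output the reduced graph with the same $k$.
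\end{proof}

\subsection{A \texorpdfstring{$9/4$}{9/4}-Approximation}\label{sec:approx}

We now prove our main result.

\begin{theorem}\label{thm:approx}
There is a deterministic polynomial-time algorithm that computes, for every correlation graph $G$, an overlapping clustering of cost at most $\frac94\opt(G)$.
\end{theorem}

Put $\rho=9/4$. A \emph{cut} at a point $c\in\mathbb Q^V$ is a nonzero vector $\lambda\in\mathbb Q^V_{\ge0}$ such that $\lambda\cdot\gamma\ge\lambda\cdot c$ for every cost vector $\gamma$. The theorem will follow from the ellipsoid method and the next statement.

\begin{proposition}\label{prop:round}
Given $G$ and $c\in\mathbb Q^V$, one can find in polynomial time either a cut at $c$ or an overlapping clustering of cost at most $\rho\,c(V)$.
\end{proposition}

Fix $c$. We first test whether $c$ is nonnegative and satisfies the inequalities of Lemma~\ref{lem:local} for four-cycles and for bad stars with two or three leaves. A violated inequality gives a cut, so we assume that all of them hold.

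\paragraph{Selecting blocks.}
Let $x_v=1-c_v$ and $U=\{v: x_v>5/9\}=\{v:\rho c_v<1\}$. For $z\in[5/9,1]$ define
\[
f(z)=\frac{(9z-5)(2-z)}{4z}=\frac{23}4-\frac{9z}4-\frac5{2z}.
\]
This function is strictly increasing, with $f(5/9)=0$, $f(2/3)=1/2$, and $f(1)=1$. For $v\in U$ put $a_v=1-\rho c_v$ and $p_v=f(x_v)$. The number $a_v$ is the amount we must save on $v$, compared with splitting it once. The number $p_v$ will be the probability that $v$ stays unsplit if it is selected. Both are positive, and $f$ is chosen so that
\begin{equation}\label{eq:balance}
p_v(1-c_v)=a_v(1+c_v).
\end{equation}

\begin{lemma}\label{lem:blocks}
In polynomial time one can find either a cut at $c$ or a family $\K$ of disjoint cliques in $U$, with no blue edges between different cliques, whose union $J$ satisfies $p(J)\ge a(U)$.
\end{lemma}

\begin{proof}
Start with $W=U$. As long as there is a nonempty clique $K\subseteq W$ with $p(K)\ge a(N[K]\cap W)$, add it to $\K$ and remove $N[K]$ from $W$. If $W$ becomes empty, then $\K$ is as required.

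The search for $K$ takes polynomial time. Since $c_v<1/2$ on $U$, the blue graph on $W$ has no induced four-cycle. Such a graph has $O(n^2)$ maximal cliques~\cite{Farber}, and the maximal cliques of a graph can be listed in polynomial time per clique~\cite{TIAS}. For each maximal clique $Q$ and each $u\in Q$, minimize $a(N[K]\cap W)-p(K)$ over all $K$ with $u\in K\subseteq Q$. This is a weighted coverage function minus a linear function. It is therefore submodular and can be minimized in polynomial time~\cite{GLS}.

Suppose that the process stops with $W\ne\emptyset$. Consider any clustering, with cost vector $\gamma$. A cluster $X$ with core $C$ satisfies
\[
p(C\cap W)\le a(N[C\cap W]\cap W)\le a(X\cap W).
\]
Summing over the clusters gives
\[
\sum_{v\in W}p_v(1-\gamma_v)\le\sum_{v\in W\text{ unsplit}}p_v\le\sum_{v\in W}a_v(1+\gamma_v).
\]
By~\eqref{eq:balance}, the two outer sums are equal when $\gamma$ is replaced by $c$. Hence the vector that equals $p_v+a_v$ on $W$ and $0$ elsewhere is a cut at $c$.
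\end{proof}

From now on assume that $\K$ and $J$ have been found. We call the members of $\K$ \emph{blocks}. Each block will give rise to one cluster.

\paragraph{Demands.}
Let $v\notin J$. In each block that contains a neighbor of $v$, choose a neighbor $u$ with the largest value $x_u$. The chosen vertices are the \emph{anchors} of $v$. If $w\notin J$ has exactly two anchors $u,u'$, put
\[
q_w=\bigl(\min\{p_u,p_{u'}\}-(\rho c_w-1)^+\bigr)^+ .
\]
For all other $w\notin J$ put $q_w=0$. We call $w$ a \emph{junction} if $q_w>0$. It will stay out of the hub with probability $q_w$.

\begin{definition}
A \emph{demand} of a vertex $v\notin J$ is a set $D$ of blocks, together with a \emph{lifetime} and an affine function $m_D\colon\mathbb R^V\to\mathbb R$. The demands of $v$ are the following.
\begin{itemize}
\item For each anchor $u$ of $v$, say in block $K$, there is a \emph{single demand} $D=\{K\}$ with lifetime $p_u$ and $m_D(d)=1-d_u$.
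\item For each junction $w$ adjacent to $v$ whose anchors $u\in K$ and $u'\in K'$ are both non-adjacent to $v$, there is a \emph{pair demand} $D=\{K,K'\}$ with lifetime $q_w$ and $m_D(d)=2-d_u-d_{u'}-d_w$.
\end{itemize}
The \emph{mass} of $D$ is $m_D(c)$. Three pair demands form a \emph{triangle} if they are the three two-element subsets of a set of three blocks.
\end{definition}

Different junctions give different demands, even if their sets of blocks agree. Note that a single demand of mass $z$ has lifetime $f(z)$.

For $v\notin J$ and $d\in\mathbb R^V$, consider the following linear system in the variables $y\in\mathbb R_{\ge0}^{\K}$, where $D,D',D''$ range over the demands of $v$:
\begin{align}
y(\K)&\le1+d_v,\label{eq:total}\\
y(D)&\ge m_D(d)&&\text{for all $D$,}\label{eq:demand}\\
y(D\cup D'\cup D'')&\ge m_D(d)+m_{D'}(d)+m_{D''}(d)-1&&\text{for all triangles.}\label{eq:triangle}
\end{align}

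\begin{lemma}\label{lem:system}
The system \eqref{eq:total}--\eqref{eq:triangle} is feasible whenever $d$ is a cost vector.
\end{lemma}

\begin{proof}
Take a clustering with cost vector $d$. Since a block $K$ is a clique, all its unsplit vertices lie in the same cluster. Put $y_K=1$ if $K$ has an unsplit vertex and $v$ belongs to the cluster of that vertex. Put $y_K=0$ otherwise. Unsplit vertices of different blocks lie in different clusters, which gives~\eqref{eq:total}.

Each $m_D(d)$ is an integer, and it is at most $1$ by nonnegativity of $d$ or by Lemma~\ref{lem:local}. For~\eqref{eq:demand} we may thus assume $m_D(d)=1$. If $D$ is a single demand, then the anchor $u$ is unsplit and its cluster contains $v$. If $D$ is a pair demand, then $d_u+d_{u'}+d_w=1$, and there are two cases. If $d_w=0$, then one of $u,u'$ is unsplit. Its cluster is the only cluster of $w$ and so contains $v$. If $d_w=1$, then $u$ and $u'$ are unsplit, and their clusters are the only two clusters of $w$. One of them covers the edge $vw$. In all cases $y(D)\ge1$.

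Finally, if $t$ of the three blocks of a triangle have $y_K=1$, then at most $t+1$ of its three demands have $y(D)\ge1$. Only these can have $m_D(d)=1$, and~\eqref{eq:triangle} follows.
\end{proof}

We solve the system with $d=c$ for each $v\notin J$. Every constraint becomes weaker when a coordinate of $d$ increases. So if one of the systems is infeasible, Farkas' lemma and linear programming give $\lambda\ge0$ and $\lambda_0>\lambda\cdot c$ such that $\lambda\cdot d\ge\lambda_0$ for every $d$ that makes this system feasible. By Lemma~\ref{lem:system}, $\lambda$ is a cut at $c$. We may therefore assume that each $v\notin J$ has a solution $y^v$ for $d=c$.

\paragraph{Rounding.}
Choose $\theta$ uniformly from $[0,1)$. A demand is \emph{alive} if its lifetime exceeds $\theta$. A set of blocks \emph{hits} a demand if it intersects it. For $v\notin J$, fix an order of the blocks by non-increasing value of $y^v$, and define $L_v(\theta)\subseteq\K$ as follows.
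\begin{itemize}
\item If at most two blocks suffice to hit all alive demands of $v$, then $L_v(\theta)$ is a smallest such set.
\item Otherwise, $L_v(\theta)$ is the shortest prefix of the order that hits all alive demands of $v$.
\end{itemize}
Call $u\in J$ \emph{active} if $\theta<p_u$, and call a junction $w$ \emph{exempt} if $\theta<q_w$. The family $\F_\theta$ consists of
\begin{itemize}
\item the cluster $X_K=K\cup\{v\notin J:K\in L_v(\theta)\}$ for each block $K$,
\item the \emph{hub}, which contains all vertices that are neither active nor exempt, and
\item the singleton $\{v\}$ for each $v\notin J$ with $L_v(\theta)=\emptyset$.
\end{itemize}

\begin{lemma}\label{lem:feasible}
The family $\F_\theta$ is an overlapping clustering. Its cost vector $\gamma^\theta$ is $0$ on active vertices and $1$ on the other vertices of $J$. For $v\notin J$,
\[
\gamma^\theta_v=\max\{1,|L_v(\theta)|\}-\mathbf 1[\theta<q_v].
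\]
\end{lemma}

\begin{proof}
Both single demands of an exempt junction are alive, so it lies in the clusters of both of its adjacent blocks. The formulas for $\gamma^\theta$ follow from the construction, and exactly the active vertices are unsplit. Each core is thus contained in a block and is a clique.

Consider a blue edge. If neither end is active or exempt, the edge lies in the hub.

Suppose that the edge is $uv$ with $u\in K$ active. Then either $v\in K$, or $v\notin J$ and $v$ has the demand $\{K\}$ with lifetime at least $p_u>\theta$. In both cases $v\in X_K$.

Suppose that the edge is $wv$ with $w$ exempt, and let $u\in K$ and $u'\in K'$ be the anchors of $w$. Since $w\in X_K\cap X_{K'}$, it suffices to show that $v\in X_K\cup X_{K'}$. If $v\in J$, then $v\in K\cup K'$. If $v\notin J$ is adjacent to $u$ or $u'$, then it has the demand $\{K\}$ or $\{K'\}$ with lifetime at least $\min\{p_u,p_{u'}\}\ge q_w$. Otherwise it has the demand $\{K,K'\}$ with lifetime $q_w$. In each of the last two cases the demand is alive, so $L_v(\theta)$ contains $K$ or $K'$.
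\end{proof}

\paragraph{Bounding the cost.}
We need a few estimates for $f$ and for
\[
g(z)=2\rho z-f(z)=\frac{27z}4+\frac5{2z}-\frac{23}4 .
\]
For $z\in[5/9,1]$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\rho z-f(z)\ge\sqrt{45}-\tfrac{23}4>0.95,\qquad g(z)\ge\sqrt{135/2}-\tfrac{23}4>2.45 .
\end{equation}
The function $g$ is increasing on $[2/3,1]$, and $g(2/3)=5/2$. For $z\le2/3$ we have $g(z)-f(z)-2=(3z-2)(6z-5)/(2z)\ge0$. Hence, for all $z\in[5/9,1]$,
\begin{equation}\label{eq:g}
g(z)\ge2+\min\{f(z),1/2\}.
\end{equation}

\begin{lemma}\label{lem:pair}
A pair demand of $v$ with mass $m$ and lifetime $q$ has the following properties.
\begin{enumerate}
\item[(a)] $m\le1$ and $m\le c_v$.
\item[(b)] $\rho m\ge q+1.45$ and $\rho m\ge1+q+\min\{q,1/2\}$.
\item[(c)] If $\xi\in[2/3,1]$ and $q\ge f(\xi)$, then $m\ge2\xi-4/9$.
\item[(d)] $q<2/3$.
\end{enumerate}
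\end{lemma}

\begin{proof}
Let $w$ be the junction and $u,u'$ its anchors. Both $\{w,u,u'\}$ and $\{w,u,u',v\}$ are bad stars with center $w$. Their inequalities give~(a).

Let $z=\min\{x_u,x_{u'}\}$. The definition of $q=q_w>0$ gives $q\le f(z)$ and $\rho c_w\le1+f(z)-q$. Since $m\ge2z-c_w$, we get
\[
\rho m\ge g(z)-1+q .
\]
Now (b) follows from~\eqref{eq:amgm} and~\eqref{eq:g}. In~(c) we have $z\ge\xi$, so $\rho m\ge g(\xi)-1+f(\xi)=2\rho\xi-1$. Finally, $f(13/18)=69/104<2/3$. If $q\ge2/3$, then (c) applies with some $\xi>13/18$ and gives $m>1$, contradicting~(a).
\end{proof}

The next lemma is the heart of the analysis.

\begin{lemma}\label{lem:cost}
Every $v\notin J$ satisfies $\mathbb E[\gamma^\theta_v]\le\max\{1,\rho c_v\}$.
\end{lemma}

\begin{proof}
All demands in this proof are demands of $v$. Write $y=y^v$, and let $y_1\ge y_2\ge\dots$ be its entries in the fixed order, padded with zeros.

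The size of $L_v(\theta)$ is non-increasing in $\theta$. Let $s=|L_v(0)|$ and $\ell_i=\Pr[\,|L_v(\theta)|\ge i\,]$. All lifetimes are positive, so $\ell_1\ge\dots\ge\ell_s>0$. By Lemma~\ref{lem:feasible},
\[
\mathbb E[\gamma^\theta_v]=1+\sum_{i=2}^s\ell_i-q_v .
\]
For $2\le i\le s$, let $\mathcal D_i$ be the set of demands with lifetime at least $\ell_i$. These are the alive demands when $\theta$ is slightly smaller than $\ell_i$, and for such $\theta$ we have $|L_v(\theta)|\ge i$. The definition of $L_v$ therefore implies:
\begin{quote}
$(\ast)$\quad The first $i-1$ blocks do not hit all of $\mathcal D_i$. If $i\le3$, then no set of at most $i-1$ blocks hits all of $\mathcal D_i$.
\end{quote}

If $s\le1$, there is nothing to prove. Let $s=2$. If $\mathcal D_2$ contains a pair demand, with mass $m$ and lifetime $q$, then $1+\ell_2\le1+q\le\rho m\le\rho c_v$ by Lemma~\ref{lem:pair}. Otherwise $\mathcal D_2$ contains two single demands. As $v$ has at most $s$ anchors, it has exactly two, say $u$ and $u'$. Then $\ell_2-q_v\le\min\{p_u,p_{u'}\}-q_v\le(\rho c_v-1)^+$, as required.

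Now let $s\ge3$. We show that
\begin{equation}\label{eq:goal}
1+\sum_{i=2}^s\ell_i\le\rho c_v .
\end{equation}
Put
\[
\Delta_2=\rho(y_1+y_2)-\ell_2,\qquad
\Delta_i=\rho y_i-\ell_i\quad(2<i<s),\qquad
\Delta_s=\rho(y_s+y_{s+1})-\ell_s .
\]
By~\eqref{eq:total}, inequality~\eqref{eq:goal} holds whenever $\sum_{i=2}^s\Delta_i\ge\rho+1=3.25$.

Using $(\ast)$, choose for each $i$ a demand $D_i\in\mathcal D_i$ that avoids the first $i-1$ blocks, and apply~\eqref{eq:demand} to it. If $D_i$ is a single demand of mass $z$, then $y_i\ge z>5/9$ and $\ell_i\le f(z)$. If it is a pair demand of mass $m$ and lifetime $q$, then $y_i+y_{i+1}\ge m$, hence $y_i\ge m/2$, and $\ell_i\le q$. With~\eqref{eq:amgm} and Lemma~\ref{lem:pair}, this gives the following lower bounds on $\Delta_i$:
\[
\begin{array}{l|ccc}
 & i=2 & 2<i<s & i=s\\ \hline
D_i\text{ is a single demand} & 2.45 & 0.95 & 0.95\\
D_i\text{ is a pair demand} & 1.45 & 0.39 & 1.45
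\end{array}
\]
The entry $0.39$ comes from $\rho m/2-q\ge(1.45-q)/2$ and $q<2/3$. In particular, all $\Delta_i$ are positive.

If $D_2$ is a single demand, then $\Delta_2+\Delta_s\ge3.4$ and we are done. So assume that $D_2$ is a pair demand, with mass $m$ and lifetime $q$. Then $\ell_i\le q<2/3$ for all $i\ge2$. Three cases remain.

\smallskip
\emph{Case 1: $s\ge4$.}
If $D_s$ is a pair demand, then $\Delta_2+\Delta_3+\Delta_s\ge1.45+0.39+1.45>3.25$. Otherwise $\rho y_i>5/4$ for all $i\le s$, and
\[
\Delta_2+\Delta_3+\Delta_s\ge\Bigl(\frac52-\frac23\Bigr)+\Bigl(\frac54-\frac23\Bigr)+0.95>3.25 .
\]

\smallskip
\emph{Case 2: $s=3$ and $\ell_3\le1/2$.}
By Lemma~\ref{lem:pair},
\[
1+\ell_2+\ell_3\le1+q+\min\{q,1/2\}\le\rho m\le\rho c_v .
\]

\smallskip
\emph{Case 3: $s=3$ and $\ell_3>1/2$.}
Let $\xi\in(2/3,1)$ satisfy $f(\xi)=\ell_3$. We claim that $y(\K)\ge3\xi$. Given the claim, \eqref{eq:total} yields
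\[
\rho c_v-\ell_3\ge\rho(3\xi-1)-f(\xi)=g(\xi)+\rho\xi-\rho\ge\frac52+\frac32-\frac94=\frac74>1+\ell_2,
\]
which proves~\eqref{eq:goal}.

It remains to prove the claim. Each single demand in $\mathcal D_3$ has mass at least $\xi$. By Lemma~\ref{lem:pair}(c), each pair demand in $\mathcal D_3$ has mass at least $\mu:=2\xi-4/9\ge4\xi/3$. Let $r$ be the number of single demands in $\mathcal D_3$; they lie on different blocks. If $r\ge3$ we are done, so let $r\le2$. Let $H$ be the graph on the remaining blocks whose edges are the pair demands of $\mathcal D_3$ that avoid those $r$ blocks. By $(\ast)$, its vertex cover number $\tau$ is at least $3-r$. The vector $y/\mu$ restricts to a fractional vertex cover of $H$. Thus
\[
y(\K)\ge r\xi+\mu\tau^*,
\]
where $\tau^*$ is the fractional vertex cover number of $H$.

There is an optimal fractional vertex cover with entries in $\{0,\frac12,1\}$~\cite{NT}. Its support is a vertex cover, and remains one after deleting any one vertex of value $\frac12$. Hence either $\tau^*=\tau$, or the support has at least $\tau+1$ vertices. In both cases $\tau^*\ge(\tau+1)/2$.

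For $r=2$ we get $y(\K)\ge2\xi+\mu\ge3\xi$, and for $r=1$ we get $y(\K)\ge\xi+3\mu/2\ge3\xi$. For $r=0$ and $\tau^*\ge5/2$ we get $y(\K)\ge5\mu/2\ge3\xi$. The only possibility left is $r=0$ and $\tau^*=2$. Then the half-integral cover has exactly four nonzero entries, all equal to $\frac12$, and every edge of $H$ lies among these four vertices. Since $\tau\ge3$, they form a complete graph. Adding~\eqref{eq:triangle} over its four triangles gives $3y(\K)\ge4(3\mu-1)$. Therefore
\[
y(\K)\ge4\mu-\frac43\ge\frac{16\xi}3-2\xi\ge3\xi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Suppose that none of the steps above returned a cut. Each $u\in J$ has expected cost $1-p_u$ and satisfies $\max\{1,\rho c_u\}=1$. By Lemmas~\ref{lem:cost} and~\ref{lem:blocks},
\[
\mathbb E[\gamma^\theta(V)]\le\sum_{v\in V}\max\{1,\rho c_v\}-p(J)=\rho\,c(V)+a(U)-p(J)\le\rho\,c(V).
\]
With ties broken in a fixed way, $\F_\theta$ changes only when $\theta$ reaches one of the at most $n$ values $p_u$ $(u\in J)$ and $q_w$ $(w\notin J)$. We construct all of these families and return the cheapest.
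\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We use the central-cut ellipsoid method in the following form~\cite[Theorem~3.2.1]{GLS}. Let $P\subseteq\mathbb R^n$ be a closed convex set inside the ball of a given radius $r$ about the origin, and let $\delta\in(0,1)$. Suppose that an oracle answers each rational query point with a closed halfspace that contains $P$ and has the point on its boundary. Then the method finds an ellipsoid of volume at most $\delta$ that contains $P$. It runs in oracle-polynomial time with respect to $n$ and the encoding lengths of $r$ and $\delta$.

Let $\eta=1/(10n)$. For each $k\in\{0,\dots,n\}$, run the method with $r=n+1$ and $\delta=\eta^n/2$, answering a query $c$ as follows. If $c(V)>k+1/10$, return the halfspace $\{d:d(V)\le c(V)\}$. Otherwise apply Proposition~\ref{prop:round}. If it gives a cut $\lambda$, return $\{d:\lambda\cdot d\ge\lambda\cdot c\}$. If it gives a clustering, record it and end this run. At the end, output the cheapest recorded clustering. All of this takes polynomial time.

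Consider the run with $k=\opt(G)$. Let $\gamma$ be an optimal cost vector, and let $P=\gamma+[0,\eta]^V$. This cube lies in the initial ball. Its points $d$ satisfy $d(V)\le k+1/10$, and cuts are nonnegative, so every returned halfspace contains $P$. Since $P$ has volume $\eta^n>\delta$, the run must end with a clustering. The cost $t$ of this clustering satisfies $4t\le9(k+1/10)<9k+1$. As $t$ and $k$ are integers, $t\le9k/4$.
\end{proof}

\section{Conclusion}

We have lowered the approximation factor for \CEPVSfull{} from $7$ to $9/4$, and the kernel size from $O(k^3)$ to $7k$ vertices. Under the Unique Games Conjecture, the best achievable factor lies between $2$ and $9/4$, and determining it is the main open question. Our analysis treats the selected blocks as a worst case for every vertex outside them. A selection that takes the costs of those vertices into account might come closer to $2$.

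The approximation algorithm relies on the ellipsoid method, so a combinatorial algorithm with a similar guarantee would be of interest. It also remains open how far the constant $7$ in the kernel can be reduced.

\end{document}
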